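\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{setup}{Setup}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\Ball{\mathbb B}\def\Sph{\mathbb S}
\def\D{\mathcal D}\def\G{\mathcal G}\def\I{\mathcal I}\def\Res{\mathcal R}
\def\ba{\mathbf a}\def\bc{\mathbf c}\def\be{\mathbf e}\def\bg{\mathbf g}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bpi{\boldsymbol\pi}
\def\TV{\mathrm{TV}}\def\KL{\mathrm{KL}}
\def\FE{\texttt{FedEPM}}\def\FD{\texttt{FedDyad}}

\begin{document}
\title{Optimal Rates for Private Federated Learning\\ and Its Exact Penalty Model}
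\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Li treated federated learning by an exact penalty method. They proved that each round of their algorithm is private and that its objective values converge. We determine the optimal rate of convergence to stationarity when the whole run must be $\varepsilon$-differentially private. For smooth Lipschitz nonconvex losses in dimension $n$, with $m$ clients holding $N$ records each and $B=N\varepsilon$, the best expected gradient norm is of order
\[
\min\Big\{1,\ \Big(\frac{n}{m\min\{B,B^2\}}\Big)^{1/3},\ \Big(\frac{n}{B\sqrt m}\Big)^{1/2}\Big\},
\]
up to a logarithmic factor in the last term. The stationarity residual of the penalty model has the same optimal rate. The lower bound covers all interactive protocols, provided that $m$ and $n/\log(mN)$ exceed an absolute constant. It also shows that the best known rate with Gaussian noise, $(n/(mB^2))^{1/3}$, is optimal under concentrated differential privacy.
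\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains one model from data that stay with $m$ clients. Client $i$ owns a dataset $\D_i$ of $N$ records, and the problem is
\begin{equation}\label{FL}
\min_{\bw\in\R^n} f(\bw):=\frac1m\sum_{i=1}^m f_i(\bw),\qquad
f_i(\bw):=\frac1N\sum_{\xi\in\D_i}\ell(\bw;\xi).
\end{equation}
The loss may be nonconvex, the datasets are arbitrary, and the server is not trusted.

Zhou and Li \cite{ZL} gave each client a copy of $\bw$, penalized disagreement by the elastic net, and solved the resulting model by an alternating scheme, \FE. They showed that stationary points of \eqref{FL} are stationary for that model and that each round satisfies $\varepsilon$-differential privacy (DP). Their convergence theorem \cite[Theorem VI.1]{ZL} states that the expected objective values converge and that differences of successive iterates vanish in mean square. Three issues remain.
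\begin{itemize}
\item[I1.] The server sees every round, so privacy is needed for the whole run.
\item[I2.] Convergence of objective values gives neither a small gradient nor a rate. In fact, \FE\ can stop at a nonstationary point (Remark \ref{rem-stall}).
\item[I3.] A rate should be compared with the best that any private protocol can achieve.
\end{itemize}
To discuss them, let $\varepsilon\in(0,1]$, $B:=N\varepsilon$, and
\begin{equation}\label{rates}
\alpha_1:=\Big(\frac{n}{m\min\{B,B^2\}}\Big)^{1/3},\qquad
\alpha_2:=\Big(\frac{n}{B\sqrt m}\Big)^{1/2},\qquad
\alpha_3:=\Big(\frac{n}{mB^2}\Big)^{1/3}.
\end{equation}

\subsection{Prior arts}
\subsubsection{Privacy of the whole run}
For convex losses and an untrusted server, optimal rates were obtained in \cite{LR,GLZW}. The work closest to ours is that of Lowy, Ghafelebashi and Razaviyayn \cite{LGR}, who asked for the best possible performance on nonconvex losses. With full participation and $(\varepsilon,\delta)$-DP, their Gaussian-noise method reaches gradient norm $\alpha_3$ up to logarithms. Their lower bound is of order $\alpha_3^{3/2}$ and applies to sequentially interactive or compositional protocols.

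\subsubsection{Stationarity with a trusted curator}
For a single dataset, the rate $(\sqrt n/B)^{2/3}$, up to logarithms, is due to Arora et al.\ \cite{Arora} and to Tran and Cutkosky \cite{TC}. Lowy, Ullman and Wright \cite{LUW} improved it to about $n^{2/3}/B$ when $n<B$ and a near-minimizer lies in a bounded region. It was therefore unclear whether the exponent $2/3$ is a real barrier in FL.

\subsubsection{Lower bounds}
The lower bounds of \cite{LGR,Arora} already hold for convex losses, so they do not measure the cost of nonconvexity. The recent bounds of \cite{Auddy,Xiang} concern estimation and strongly convex problems. The nonconvex bounds of \cite{Carmon} count oracle calls, whereas a client may inspect its entire function. Bit lower bounds for unrestricted protocols are known for quadratics \cite{KA}.

\subsection{Our contributions}
The main result is the optimal rate for \eqref{FL}, given by Theorems \ref{the-upper} and \ref{the-lower}.
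\begin{itemize}
\item We give an algorithm, \FD, whose entire transcript is $\varepsilon$-DP. Its expected gradient norm is $O(\min\{1,\alpha_1,\alpha_2\log^{3/4}(2+1/\alpha_2)\})$. It allows the partial participation of \cite{ZL} and needs no similarity between the datasets.
\item Every $\varepsilon$-DP protocol has worst-case error $\Omega(\min\{1,\alpha_1,\alpha_2\})$, regardless of its computation, messages and number of rounds. Under concentrated DP we prove the tight bound $\Omega(\min\{1,\alpha_3\})$. For that notion, this closes the gap between $\alpha_3^{3/2}$ and $\alpha_3$.
\item Both directions transfer to the penalty model of \cite{ZL} through a two-sided exactness theorem. The lower bound also gives a bit complexity bound without privacy.
\end{itemize}

The algorithm is assembled from known ideas. These are gradient differences \cite{Spider}, their arrangement in a binary tree \cite{AFKT,TC}, normalized steps \cite{Spider,TC}, a half-space randomizer \cite{DJW}, and Euclidean Laplace noise \cite{CMS}.

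The main novelty is the lower bound. It draws on hidden paths with successor and predecessor pointers \cite{HY}, distributed local search \cite{BDN}, pointer chasing under local privacy \cite{JMNR}, and the fact that privacy limits information \cite{McG,BS}. The staircase and the Hellinger inequality in Lemma \ref{lem-invisible} come from \cite{BJKS}. To our knowledge, the hard instance and the stopping argument of Lemma \ref{lem-level} are new.

\subsection{Organization}
Section \ref{sec-pre} fixes the model, and Section \ref{sec-epm} relates it to the penalty formulation. Section \ref{sec-alg} describes the algorithm, which is analyzed in Sections \ref{sec-priv} and \ref{sec-conv}. Section \ref{sec-low} states the lower bounds, and Section \ref{sec-end} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec-pre}
\subsection{Notations}
Vectors are bold, $[m]:=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $I$, $\KL$ and $\TV$ for mutual information, relative entropy and total variation. The Hellinger distance is $d_H(P,Q):=(1-\int\sqrt{dP\,dQ})^{1/2}$. It is a metric, with $\TV\le\sqrt2\,d_H$ and $2d_H^2\le\KL$.

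\subsection{Losses and protocols}
\begin{assumption}\label{ass}
For all $\bw,\bv,\xi$, we have $\|\nabla\ell(\bw;\xi)\|\le1$ and $\|\nabla\ell(\bw;\xi)-\nabla\ell(\bv;\xi)\|\le\|\bw-\bv\|$. Moreover, $f(0)-\inf f\le\Delta$ for a known integer $\Delta\ge1$.
\end{assumption}
Any two Lipschitz constants can be made equal to one by rescaling $\bw$ and $\ell$. These are the assumptions of \cite{LGR,Arora,TC}. They replace the smoothness of $f_i$ and the finite gradient sensitivity used in \cite{ZL} by bounds for each record.

A \emph{protocol} is a finite sequence of messages with values in standard Borel spaces. The earlier messages determine who speaks next. The law of a server message depends only on the earlier messages, while that of a message of client $i$ may also depend on $\D_i$. The output $\widehat\bw$ is a function of the transcript $\tau$. Private memory adds no power, since a party can redraw it from its conditional law given its data and the earlier messages.

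For $\D=(\D_1,\dots,\D_m)$, multiplying the conditional densities of the messages shows that $\tau$ has law
\begin{equation}\label{factor}
P_\D(d\tau)=\prod_{i=1}^m \mathsf p_i(\tau,\D_i)\,\mu(d\tau),
\end{equation}
where $\mu$ does not depend on $\D$. Such densities exist in all cases considered here. For discrete client messages we use counting measure, and for private protocols we use the message laws of one fixed dataset as the reference. Formula \eqref{factor} also holds for a transcript stopped by a rule that depends on the messages so far. The factor $\mathsf p_i$ changes only when client $i$ speaks.

\section{FL via Exact Penalty Method}\label{sec-epm}
Let $W=(\bw_1,\dots,\bw_m)$ and $\varphi(\bv):=\lambda\|\bv\|_1+\frac\eta2\|\bv\|^2$. Up to the factor $1/m$, the model of \cite{ZL} is
\begin{equation}\label{EPM}
\min_{\bw,W}\ \frac1m\sum_{i=1}^m\big(f_i(\bw_i)+\varphi(\bw_i-\bw)\big).
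\end{equation}
\begin{definition}
The stationarity residual of \eqref{EPM} is
\[
\Res(\bw,W):=\min_{\bpi_i\in\partial\varphi(\bw_i-\bw)}\Big\{\frac1m\sum_{i=1}^m\|\nabla f_i(\bw_i)+\bpi_i\|+\Big\|\frac1m\sum_{i=1}^m\bpi_i\Big\|\Big\}.
\]
\end{definition}
It vanishes exactly at the stationary points defined in \cite{ZL}. The exactness theorem there, like the earlier convex result in \cite{RSA}, takes $\lambda$ above the local gradients at a solution. Taking $\lambda$ above the global gradient bound gives a converse and an error bound by an elementary argument.

\begin{theorem}[Two-sided exactness]\label{the-exact}
Under Assumption \ref{ass}, let $\lambda,\eta\ge1$. For all $(\bw,W)$,
\[
\frac1m\sum_{i=1}^m\|\bw_i-\bw\|\le\Res(\bw,W),\qquad \|\nabla f(\bw)\|\le2\Res(\bw,W).
\]
If $W=(\bw,\dots,\bw)$, then $\Res(\bw,W)=\|\nabla f(\bw)\|$.
\end{theorem}
\begin{proof}
Take minimizing $\bpi_i$, and put $\bv_i=\bw_i-\bw$ and $\be_i=\nabla f_i(\bw_i)+\bpi_i$. Then
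\[
\langle\be_i,\bv_i\rangle\ge-\|\bv_i\|+\lambda\|\bv_i\|_1+\eta\|\bv_i\|^2\ge\|\bv_i\|^2,
\]
so $\|\bv_i\|\le\|\be_i\|$. Smoothness and the triangle inequality give $\|\nabla f(\bw)\|\le\frac1m\sum_i\|\bv_i\|+\Res(\bw,W)$. This proves both inequalities, and also $\|\nabla f(\bw)\|\le\Res(\bw,W)$ when all $\bv_i=0$. In that case $\bpi_i=-\nabla f_i(\bw)$ lies in $\partial\varphi(0)$ and gives equality.
\end{proof}
From now on $\lambda,\eta\ge1$, so the two models have the same optimal rate up to a factor of two.

\begin{remark}\label{rem-stall}
A change of algorithm is necessary. Let $\ell(\bw;\xi)$ be the sine of the first coordinate of $\bw$. The sensitivity is zero, so \FE\ adds no noise. Started from zero, its clients move by a multiple of the soft-thresholding of $-\nabla f_i(0)$ at level $\lambda$, which is zero. All iterates therefore vanish, although $\|\nabla f(0)\|=1$.
\end{remark}

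\section{Algorithmic Framework of \FD}\label{sec-alg}
The penalty blocks the movement of a single copy. We therefore move all copies together, along the subspace on which the penalty is zero.

Fix an integer $J\ge0$, and set $h:=2^{-J}$ and $K:=\Delta/h^2$. For $0\le k<K$, let $t_k$ be the largest element of $\{1,2,4,\dots,2^J\}$ that divides $k$, and let $b_k:=ht_k$. Define
\[
\bg^k(\xi):=\begin{cases}\nabla\ell(\bw^k;\xi),&b_k=1,\\ \nabla\ell(\bw^k;\xi)-\nabla\ell(\bw^{k-t_k};\xi),&b_k<1.\end{cases}
\]
Let $\bg_i^k$ be its average over $\D_i$, and let $\bar\bg^k:=\frac1m\sum_i\bg_i^k$. Steps of Algorithm \ref{alg} have length at most $h$, so $\|\bg^k(\xi)\|\le b_k$.

\begin{algorithm}[ht]
Choose $J$ and a mode from Setup \ref{setup}. Set $\bw^0=0$.

\For{$k=0,1,\dots,K-1$}{
The server announces $\bw^k$, and also $\bw^{k-t_k}$ if $b_k<1$.

It obtains an estimate $\bz^k$ of $\bar\bg^k$ as in Setup \ref{setup}.

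It sets $\bv^k=\bz^k$ if $b_k=1$, and $\bv^k=\bv^{k-t_k}+\bz^k$ otherwise.

It sets $\bw^{k+1}=\bw^k-h\bv^k/\|\bv^k\|$, with $0/0:=0$.
}
Draw $\widehat\bw$ uniformly from $\bw^0,\dots,\bw^{K-1}$. Return $\widehat\bw$ and $\widehat W=(\widehat\bw,\dots,\widehat\bw)$.
\caption{\FD: FL by dyadic gradient differences\label{alg}}
\end{algorithm}

\subsection{Communication and computation}
A client evaluates at most $2N$ gradients per iteration and solves no subproblem. In Mode I below, every uploaded message is one bit. In the other modes, a client uploads one vector per iteration.

\subsection{Partial devices participation}
As in \cite{ZL}, suppose that the rounds are divided into blocks of $s_0$, and that a data-independent schedule selects each client at least once per block. We assign one block to each iteration, and a client answers its requests when it is selected. The run then takes $s_0K$ rounds. Neither the privacy nor the accuracy depends on $s_0$.

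\section{Privacy Analysis}\label{sec-priv}
\begin{definition}
Datasets $\D,\D'$ are neighbors if they differ in one record of one client. A protocol is $\varepsilon$-DP if $P_\D(\mathcal O)\le e^\varepsilon P_{\D'}(\mathcal O)$ for all neighbors and all measurable sets $\mathcal O$ of transcripts. It is $\varepsilon$-CDP if, for all neighbors and all $a>1$, the R\'enyi divergence of order $a$ of $P_\D$ from $P_{\D'}$ is at most $a\varepsilon^2/2$.
\end{definition}
The second notion is $\frac{\varepsilon^2}{2}$-zero-concentrated DP \cite{BS}. We use these standard facts, for which see \cite{BS}.
\begin{itemize}
\item $\varepsilon$-DP implies $\varepsilon$-CDP.
\item Under either notion, changing $k$ records replaces $\varepsilon$ by $k\varepsilon$.
\item Under adaptive composition, DP parameters add, and squares of CDP parameters add.
\item Adding $\mathcal N(0,\sigma^2\mathrm{Id})$ to a vector of Euclidean sensitivity $s$ is $(s/\sigma)$-CDP.
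\end{itemize}

\begin{setup}\label{setup}
One of the following modes is used throughout the run.
\begin{itemize}
\item \emph{Mode I (bits).} Let $L:=\max\{1,B\}$ and $\kappa_l:=\frac14\min\{1,B\}(1+l/L)^{-2}$. At iteration $k$ the server makes $q_k:=\lceil mLhb_k^{3/2}/(5\Delta)\rceil$ requests. For each, it independently draws a uniform $i\in[m]$ and $\bu\sim\mathcal N(0,\mathrm{Id})$. If this is the $l$th request to client $i$ in the whole run, the client returns a random $\beta\in\{-1,1\}$ with mean
\[
\frac{\kappa_l}{Nb_k}\sum_{\xi\in\D_i}\|\bg^k(\xi)\|\,\mathrm{sign}\langle\bu,\bg^k(\xi)\rangle .
\]
The estimate $\bz^k$ is the average of $\sqrt{\pi/2}\,b_k\beta\bu/\kappa_l$ over the $q_k$ requests.
\item \emph{Mode II (Laplace).} Each client sends $\bg_i^k$ plus independent noise with density proportional to $e^{-\|\cdot\|/\nu}$, where $\nu:=2(J+1)\Delta/(hB)$. The estimate $\bz^k$ is the average of the messages.
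\item \emph{Mode III (Gaussian).} This is Mode II with noise $\mathcal N(0,\sigma_k^2\mathrm{Id})$, where $\sigma_k^2:=16\Delta b_k^{1/2}/(hB^2)$.
\end{itemize}
\end{setup}
In Mode I, the summable sequence $\kappa_l$ lets a client answer every request. Hence no bias arises from exhausted privacy budgets.

\begin{theorem}\label{the-privacy}
Under Assumption \ref{ass}, the entire run of \FD\ is $\varepsilon$-DP in Modes I and II, and $\varepsilon$-CDP in Mode III.
\end{theorem}

\section{Convergence Analysis}\label{sec-conv}
In Modes I, II and III respectively, we require
\begin{equation}\label{step}
h^3\ge C_0\Delta\alpha_1^3,\qquad h^4\ge8(J+1)^3\Delta^2\alpha_2^4,\qquad h^3\ge64\Delta\alpha_3^3,
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem-track}
Under Assumption \ref{ass} and condition \eqref{step}, $\E\|\bv^k-\nabla f(\bw^k)\|^2\le h^2$ for all $k$. In Mode I, the clients upload at most $mL$ bits in total.
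\end{lemma}

\begin{theorem}[Upper bound]\label{the-upper}
Under Assumption \ref{ass} and condition \eqref{step},
\[
\E\Res(\widehat\bw,\widehat W)=\E\|\nabla f(\widehat\bw)\|\le4h.
\]
Consequently, for all $m,N,n$, there is an $\varepsilon$-DP protocol for which this error is at most
\[
C\min\big\{1,\ \Delta^{1/3}\alpha_1,\ \Delta^{1/2}\alpha_2\log^{3/4}(2+1/\alpha_2)\big\},
\]
and an $\varepsilon$-CDP protocol for which it is at most $C\min\{1,\Delta^{1/3}\alpha_3\}$.
\end{theorem}
The last rate is that of \cite{LGR}; we include it to make the optimality statement self-contained. If $B\le1$, then $\alpha_1=\alpha_3$, so Mode I attains that rate with pure privacy.

\section{Lower Bounds}\label{sec-low}
For a protocol and $k\in[N]$, let $\I(k)$ be the supremum of $I(\D;\tau)$ over random datasets in which the last $N-k$ records of every client are deterministic. The \emph{error} of the protocol on a given loss is $\sup_\D\E\|\nabla f(\widehat\bw)\|$. All our lower bounds follow from one statement about information.

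\begin{theorem}\label{the-info}
There are absolute constants $c_1,C_1>0$ with the following property. Let $m,T\ge C_1$, $N\ge1$ and $n\ge C_1\log(mT)$ be integers, and put
\[
M:=\min\{\lfloor m/2\rfloor,T^2\},\qquad N_0:=\lceil N\sqrt M/T\rceil .
\]
There is a loss satisfying Assumption \ref{ass} with $\Delta=1$ for all datasets, such that every protocol with error at most $c_1/T$ and $\I(N)\le e^{c_1n}$ satisfies
\[
\I(N_0)\ge c_1nMT.
\]
\end{theorem}
In the hard instance, a small gradient reveals the end of a hidden path of $T$ points. Each point is encoded in a sum of $M$ vectors held by different groups of clients. Every group also holds exponentially many decoys, which prevent the protocol from skipping ahead. Each step along the path then costs information of order $nM$.

\begin{theorem}[Optimality]\label{the-lower}
Let $\varepsilon\in(0,1]$, $m\ge C$ and $n\ge C\log(mN)$. For each statement below, there is a loss satisfying Assumption \ref{ass} with $\Delta=1$ for which it holds.
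\begin{itemize}
\item[i)] Every $\varepsilon$-DP protocol has error at least $c\min\{1,\alpha_1,\alpha_2\}$.
\item[ii)] Every $\varepsilon$-CDP protocol has error at least $c\min\{1,\alpha_3\}$.
\end{itemize}
The same bounds hold for $\sup_\D\E\Res(\widehat\bw,\widehat W)$, however $\widehat W$ is chosen.
\end{theorem}

\begin{corollary}\label{cor-bits}
Let $0<\alpha\le c$, $m\ge C$ and $n\ge C\log(m/\alpha)$. There is a loss satisfying Assumption \ref{ass} with $\Delta=1$ on which every protocol with error at most $\alpha$, private or not, must upload at least $cn\min\{m,\alpha^{-2}\}/\alpha$ bits in the worst case.
\end{corollary}

\begin{remark}
Let $\Delta=1$ and $B\ge1$. Then $\alpha_1\le\alpha_2$ exactly when $m\ge\alpha_1^{-2}$. In this regime Mode I has error $O(\alpha_1)$ and uploads at most $mB=n/\alpha_1^3$ bits. Under the hypotheses above, both quantities are optimal up to constants.
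\end{remark}

\section{Conclusion}\label{sec-end}
We determined how closely a private federated protocol can approach stationarity, for both the original problem and its exact penalty model. The rate is sharp up to constants under concentrated DP and in the first regime of pure DP. In the second regime, a factor $\log^{3/4}(2+1/\alpha_2)$ remains. The lower bound needs $m$ above a large absolute constant and does not track the dependence on $\Delta$. It also does not cover general $(\varepsilon,\delta)$-DP protocols, whose transcripts need not carry bounded information. These questions remain open.

\appendices
\section{Proof of Theorem \ref{the-privacy}}
\begin{proof}
Each value $b\in\{h,2h,4h,\dots,1\}$ equals $b_k$ for at most $Kh/b=\Delta/(hb)$ indices $k$. The square roots of these values sum to less than $4$. Hence
\begin{equation}\label{sums}
\sum_kb_k\le(J+1)\Delta/h,\qquad\sum_kb_k^{3/2}\le4\Delta/h.
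\end{equation}
Change one record of client $i$. Given the earlier messages, only the messages of this client change in law, and $\bg_i^k$ changes by at most $2b_k/N$.

In Mode I, the mean of the $l$th bit has absolute value at most $1/4$ and changes by at most $2\kappa_l/N$. The likelihood ratio is thus at most $e^{4\kappa_l/N}$. Since $\sum_{l\ge1}\kappa_l\le\frac14\min\{1,B\}L=B/4$, the product of these ratios is at most $e^\varepsilon$.

In Mode II, the log-likelihood ratio is at most $\sum_k2b_k/(N\nu)\le\varepsilon$ by \eqref{sums}. In Mode III, the squared CDP parameters sum to
\[
\sum_k\frac{4b_k^2}{N^2\sigma_k^2}=\frac{h\varepsilon^2}{4\Delta}\sum_kb_k^{3/2}\le\varepsilon^2.\qedhere
\]
\end{proof}

\section{Proofs of the Results in Section \ref{sec-conv}}
\subsection{Proof of Lemma \ref{lem-track}}
\begin{proof}
Put $\be^k:=\bz^k-\bar\bg^k$. In Modes II and III, $\be^k$ has mean zero given the earlier iterations, and its second moment is respectively
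\[
\frac{n(n+1)\nu^2}{m}\le\frac{8(J+1)^2\Delta^2\alpha_2^4}{h^2},\qquad
\frac{n\sigma_k^2}{m}=\frac{16\Delta\alpha_3^3b_k^{1/2}}{h}.
\]

Consider Mode I. Here $\alpha_1^3=n/(mL\min\{1,B\}^2)\ge1/(mL)$, so \eqref{step} gives $K\le mL/5$ if $C_0\ge5$. By \eqref{sums}, the number of requests is at most $4mL/5+K\le mL$.

We have $\E[\bu\|\bg\|\,\mathrm{sign}\langle\bu,\bg\rangle]=\sqrt{2/\pi}\,\bg$ for every $\bg$. Each vector averaged in $\bz^k$ therefore has mean $\bar\bg^k$ given all earlier requests and replies. Its second moment is $\frac\pi2nb_k^2\E\kappa_l^{-2}$. The variable $l-1$ is binomial with mean at most $L$, so
\[
\E e^{(l-1)/L}\le\exp\{L(e^{1/L}-1)\}\le e^{e-1},
\]
and hence $\E(1+l/L)^4\le C$. By orthogonality of martingale differences,
\[
\E\|\be^k\|^2\le\frac{Cnb_k^2}{\min\{1,B\}^2q_k}\le\frac{C\Delta\alpha_1^3b_k^{1/2}}{h},
\]
with $C$ independent of $C_0$.

If $b_k<1$, then $b_{k-t_k}\ge2b_k$. Unrolling the recursion thus writes $\bv^k-\nabla f(\bw^k)$ as a sum of errors $\be^j$ over a deterministic set of indices with distinct values $b_j$. These errors are orthogonal, there are at most $J+1$ of them, and $\sum_jb_j^{1/2}\le4$. In each mode, \eqref{step} now bounds the second moment of the sum by $h^2$.
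\end{proof}

\subsection{Proof of Theorem \ref{the-upper}}
\begin{proof}
For all vectors $\bg,\bv$, we have $\langle\bg,\bv/\|\bv\|\rangle\ge\|\bg\|-2\|\bv-\bg\|$. Smoothness then gives
\[
f(\bw^{k+1})\le f(\bw^k)-h\|\nabla f(\bw^k)\|+2h\|\bv^k-\nabla f(\bw^k)\|+h^2/2.
\]
Summing and using Lemma \ref{lem-track}, we obtain $\E\|\nabla f(\widehat\bw)\|\le\Delta/(Kh)+2h+h/2\le4h$. Theorem \ref{the-exact} gives the identity with $\Res$.

Let $h_0$ be a large constant times $\Delta^{1/3}\alpha_1$, $\Delta^{1/2}\alpha_2\log^{3/4}(2+1/\alpha_2)$ or $\Delta^{1/3}\alpha_3$, according to the mode. If $h_0\le1$, the smallest $h=2^{-J}\ge h_0$ satisfies \eqref{step}; in Mode II this uses $J\le\log_2(1/\alpha_2)$. If $h_0>1$, returning zero has error at most one. Choosing the best available mode and applying Theorem \ref{the-privacy} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{the-info}}
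Let $d:=\lfloor(n-1)/2\rfloor$. Let $\Ball$ and $\Sph$ be the unit ball and unit sphere of $\R^d$, and let $\sigma$ be the uniform law on $\Sph$. By choosing $C_1$ large and $c_1$ small, we may assume that $M$, $T$ and $d/\log(mT(1+\I(N)))$ exceed any fixed constant. We use this without further comment.

\subsection{Some useful properties}
We use the cap bound $\sigma\{\ba:\langle\ba,\bu\rangle\ge1/2\}\le e^{-d/8}$ for $\bu\in\Sph$ \cite[Lemma 2.2]{Ball}. We also use the sharp Young inequality \cite{Beckner,BL}. Write $p'$ for the conjugate of $p$, and let $Y_p^2:=p^{1/p}/(p')^{1/p'}$. If $1<p,q<\infty$ and $k/p'=1/q$, then
\begin{equation}\label{young}
\|\theta_1*\dots*\theta_k\|_{L^{q'}(\R^d)}\le(Y_p^kY_q)^d\prod_{i=1}^k\|\theta_i\|_{L^p(\R^d)}.
\end{equation}

\begin{lemma}\label{lem-young}
Let $\bx_1,\dots,\bx_k$ be independent random vectors in $\R^d$ with sum $\bv$.
\begin{itemize}
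\item[i)] Suppose that their densities are at most $\Theta/\mathrm{vol}(\Ball)$. For measurable $G:\R^d\to[0,1]$ and $r\in(0,1)$,
\[
\E G(\bv)\le e^{r^2d/2}\Big(\frac{\Theta\int G}{k^{d/2}\,\mathrm{vol}(\Ball)}\Big)^r.
\]
\item[ii)] If they are uniform on $\Ball$ and $\delta\in(0,1)$, then $\P(|\|\bv\|^2/k-1|\ge\delta)\le2e^{-\delta^2d/8}$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Take $1/q=r$ and $1/p'=r/k$. Each density satisfies $\|\theta_i\|_{L^p}\le\|\theta_i\|_{L^\infty}^{r/k}$, and $\|G\|_{L^q}\le(\int G)^r$. From $a(1-a)\le-(1-a)\log(1-a)\le a$ on $(0,1)$, we get
\[
k\log Y_p^2\le r+r\log(r/k),\qquad \log Y_q^2\le-r\log r-r+r^2.
\]
The right sides sum to $r^2-r\log k$. Apply H\"older's inequality and \eqref{young}.

ii) For the lower tail, use i) with $\Theta=1$, $r=\delta/2$, and $G$ the indicator of the ball of radius $\sqrt{(1-\delta)k}$. For the upper tail, comparison of even moments gives $\E e^{\langle\bu,\bx_i\rangle}\le e^{\|\bu\|^2/(2d)}$. Integrating over a Gaussian $\bu$ yields $\E e^{ad\|\bv\|^2/(2k)}\le(1-a)^{-d/2}$ for $0<a<1$. With $a=\delta/(1+\delta)$, Markov's inequality gives the bound $e^{-d(\delta-\log(1+\delta))/2}\le e^{-\delta^2d/8}$.
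\end{proof}

\subsection{A function with a hidden stationary region}
Write $\bw=(s,\bu_0,\bu_1)\in\R\times\R^d\times\R^d$, ignoring one coordinate if $n$ is even. For any integer $t$, let $\bu_t:=\bu_{t\bmod2}$. Fix smooth functions as follows.
\begin{itemize}
\item $\chi:\R\to[0,1]$ equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac34,\frac34]$, and satisfies $\chi(s)+\chi(s-1)=1$ on $[0,1]$.
\item $\phi:\R\to[0,1]$ equals $1$ on $[\frac14,\frac34]$ and vanishes outside $[0,1]$.
\item $\psi:\R^d\to[0,1]$ is radial. It equals $1$ up to radius $\frac18$, vanishes from radius $\frac14$ on, and has negative radial derivative in between.
\item $\Psi:\R^d\to[0,1]$ is radial and nonincreasing. It equals $1$ up to radius $\frac14$ and vanishes from radius $\frac13$ on.
\item $\Gamma(\bu):=\Psi(\bu/8)\bu$. Thus $\Gamma(\bu)=\bu$ on $2\Ball$, and $\|\Gamma\|\le3$.
\item $U:\R^d\to[0,\infty)$ is radial, with a convex profile that is affine beyond radius $3$. It equals $\|\bu\|^2/2$ on $\Ball$, is $1$-strongly convex on $2\Ball$, and has $\|\nabla U(\bu)\|\ge1+2\sup\|\nabla\Gamma\|$ for $\|\bu\|\ge2$.
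\end{itemize}
The profiles can be chosen independently of $d$. All first and second derivatives are then bounded in operator norm by absolute constants.

Let $A$ be a large absolute constant. For a level $t\in[T]$, a location $\ba\in\Sph$ and vectors $\bx,\by$, define
\begin{align*}
\Phi_0&:=As+U(\bu_0)+U(\bu_1)-2As\,\chi(\max\{s,0\}),\\
V_{t,\ba}&:=-2As\,\chi(s-t)\psi(\bu_t-\ba)-6\big(\phi(s-t)+\phi(s-t+1)\big)\Psi(\bu_t-\ba),\\
H_{t,\ba}[\bx,\by]&:=-\Psi(\bu_t-\ba)\big\langle\phi(s-t)\bx+\phi(s-t+1)\by,\ \Gamma(\bu_{t+1})\big\rangle,\\
H_0[\bx]&:=-\phi(s)\langle\bx,\Gamma(\bu_1)\rangle .
\end{align*}
We call $V_{t,\ba}$ a \emph{well} and $H_{t,\ba}$ a \emph{hint}. Both vanish unless $|s-t|<1$ and $\|\bu_t-\ba\|<1/3$. A hint is linear in $(\bx,\by)$. These two vectors will point to the next and the previous location on the path.

\begin{lemma}\label{lem-landscape}
Let $\ba_0,\dots,\ba_{T+1}\in\Sph$. Suppose that $\|\bar\bx_t-\ba_{t+1}\|\le1/16$ for $0\le t\le T$, and $\|\bar\by_t-\ba_{t-1}\|\le1/16$ for $t\in[T]$. Put
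\begin{equation}\label{Phi}
\Phi:=\Phi_0+H_0[\bar\bx_0]+\sum_{t=1}^T\big(V_{t,\ba_t}+H_{t,\ba_t}[\bar\bx_t,\bar\by_t]\big).
\end{equation}
If $\|\nabla\Phi(\bw)\|\le1/16$, then $\|\bu_T-\ba_T\|\le1/4$.
\end{lemma}
\begin{proof}
Write $\psi_t:=\psi(\bu_t-\ba_t)$ for $t\in[T]$, and $\psi_0:=1$. Then $\Phi=A\Phi_1+\Phi_2$, where
\[
\Phi_1:=s-2s\Big(\chi(\max\{s,0\})+\sum_{t=1}^T\chi(s-t)\psi_t\Big).
\]
At most two levels are active at any $s$, so $\|\nabla\Phi_2\|\le C$ independently of $A$. Hence $\|\nabla\Phi_1(\bw)\|\le(C+1)/A$. We show that this is impossible for large $A$ unless $\psi_T>0$.

\underline{Case $s\le1/4$.} Here $\partial_s\Phi_1=-1$.

\underline{Case $|s-t|\le1/4$ with $t\in[T]$.} Here $\Phi_1=s(1-2\psi_t)$. If $\psi_t\notin[\frac14,\frac34]$, then $|\partial_s\Phi_1|\ge1/2$. Otherwise $\|\nabla\psi(\bu_t-\ba_t)\|\ge c$, and $s\ge3/4$ gives $\|\nabla_{\bu_t}\Phi_1\|\ge c$.

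\underline{Case $s-t\in[\frac14,\frac34]$ with $0\le t<T$.} We claim that $\psi_t>0$ implies $\psi_{t+1}=1$. Suppose that $\psi_t>0$, and put $\bv=\bu_{t+1}$ and $\ba=\ba_{t+1}$. The hint at level $t$ then equals $-\langle\bar\bx_t,\Gamma(\bv)\rangle$, so
\[
\nabla_\bv\Phi=\nabla U(\bv)-\nabla\Gamma(\bv)^\top\bar\bx_t-\theta\nabla\psi(\bv-\ba)-\theta'\nabla\Psi(\bv-\ba).
\]
Here $\theta=2As\chi(s-t-1)\ge0$ and $\theta'=6+\langle\bar\by_{t+1},\Gamma(\bu_t)\rangle\ge0$. If $\|\bv\|\ge2$, the last two terms vanish and $\|\nabla_\bv\Phi\|\ge1$, a contradiction. So $\|\bv\|<2$. By strong convexity, the identity $\nabla U(\ba)=\ba$, and the monotonicity of $\psi$ and $\Psi$,
\[
\tfrac1{16}\|\bv-\ba\|\ge\langle\nabla_\bv\Phi,\bv-\ba\rangle\ge\|\bv-\ba\|^2-\tfrac1{16}\|\bv-\ba\|.
\]
Thus $\|\bv-\ba\|\le1/8$, which proves the claim.

For $t\ge1$, exchanging the two levels and the roles of $\bar\bx_t$ and $\bar\by_{t+1}$ shows that $\psi_{t+1}>0$ implies $\psi_t=1$. For $t=0$ this holds by definition. So $\psi_t=\psi_{t+1}\in\{0,1\}$, and $|\partial_s\Phi_1|=1$.

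\underline{Case $s\ge T+1/4$.} If $\psi_T=0$, then $\partial_s\Phi_1=1$.

Therefore $\psi_T>0$, which gives the conclusion.
\end{proof}

\subsection{The random instance}
\emph{The path.} Let $\bx_{t,i}$ ($0\le t\le T$, $0\le i\le M$) and $\bz_{t,i}$ ($t\in[T]$, $i\in[M]$) be independent and uniform on $\Ball$. Fix $\ba_0\in\Sph$, let $\beta:=64/\sqrt M$, and set
\[
\ba_{t+1}:=\frac{\sum_{i=0}^M\bx_{t,i}}{\|\sum_{i=0}^M\bx_{t,i}\|},\qquad
\by_{t,i}:=\frac{(1-\beta)\bz_{t,i}+\beta\ba_{t-1}}{64}.
\]
Write $X_t:=(\bx_{t,1},\dots,\bx_{t,M})$. No client receives $\bx_{t,0}$. A \emph{node} is a tuple $(t,\ba,\bx,\by)$. The true nodes of group $i\in[M]$ are $(t,\ba_t,\bx_{t,i},\by_{t,i})$, $t\in[T]$. Those at levels $t,\dots,T$ form its true \emph{tail} from level $t$.

\emph{Decoys and weights.} Let $\Omega_t$ be the law of a true tail from level $t$ after its first vector $\by_{t,i}$ is replaced by $\bz_{t,i}/64$. This law does not depend on $i$. Let
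\[
Z:=\lceil e^{d/20}\rceil,\qquad \bc_j:=\big(\lceil j/2\rceil/T,\ \lfloor j/2\rfloor/T\big),\quad 0\le j\le2T.
\]
Thus $\bc_0=(0,0)$, $\bc_{2T}=(1,1)$, and consecutive pairs differ in one coordinate. A \emph{decoy} from level $t$ is a tail with law $\Omega_t$, all of whose nodes carry the weight pair $(\gamma,\gamma')=\bc_{j+b}$. Here $j$ is uniform on $\{0,\dots,2T-1\}$, $b$ is a fair bit, and the tail, $j$ and $b$ are independent. For every $t\in[T]$, every group receives $Z-1$ decoys from level $t$. All decoys are independent of each other and of the path. True nodes carry the weight pair $(1,0)$.

\emph{Records.} Each group consists of two teams of $\lfloor m/(2M)\rfloor$ clients. Any remaining clients hold empty records. Every record of the first team of group $i$ contains a \emph{well list}, with an entry $(t,\ba,\gamma)$ for each node of the group. Every record of the second team contains the corresponding list with entries $(t,\ba,-\gamma')$. The first $N_0$ records of each client in the first team also contain a \emph{hint list}, consisting of $\bx_{0,i}$ and all nodes of the group. Lists are sorted lexicographically, so they depend only on the multiset of their entries.

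\emph{The loss.} Let $\varsigma:=m/(M\lfloor m/(2M)\rfloor)\le4$ and $\alpha:=c_0/T$. For any record of the above form, with weights in $[-1,1]$ and vectors in $\Ball$, define
\[
\ell(\cdot;\xi):=\alpha\Phi_0+\alpha\varsigma\sum_{(t,\ba,\gamma)}\gamma V_{t,\ba}
+\alpha\varsigma\frac{N\sqrt M}{N_0}\Big(H_0[\bx_{0,i}]+\sum_{(t,\ba,\bx,\by)}H_{t,\ba}[\bx,\by]\Big).
\]
The sums run over the two lists. The term of a list is omitted if the list is absent, or if two of its locations at one level are at distance less than $1$.

At any point, at most two terms of each sum are active. Also $N\sqrt M/N_0\le T$. Hence $\ell-\alpha\Phi_0$ and its first two derivatives are bounded by $C\alpha T$. The function $\Phi_0$ has bounded first and second derivatives, $\Phi_0(0)=0$, and $\Phi_0\ge-A$. For a small absolute $c_0$, Assumption \ref{ass} therefore holds with $\Delta=1$ for every dataset.

Run the protocol on this random instance. Call the run \emph{successful} if the block $\widehat\bu_T$ of its output satisfies $\|\widehat\bu_T-\ba_T\|\le1/4$.

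\begin{lemma}\label{lem-success}
A protocol with error at most $\alpha/128$ is successful with probability at least $1/2$.
\end{lemma}
\begin{proof}
Across all groups, one level has at most $MTZ$ locations, counting the true one once. They are independent and uniform on $\Sph$. By the cap bound, locations at the same level are all at distance at least $1$, except with probability $T(MTZ)^2e^{-d/8}$.

Let $\bar\bx_t:=M^{-1/2}\sum_{i=1}^M\bx_{t,i}$ and $\bar\by_t:=M^{-1/2}\sum_{i=1}^M\by_{t,i}$. Then
\[
\|\bar\bx_t-\ba_{t+1}\|\le\frac1{\sqrt M}+\Big|\frac{\|\sum_{i=0}^M\bx_{t,i}\|}{\sqrt M}-1\Big|,\qquad
\|\bar\by_t-\ba_{t-1}\|\le\frac{\|\sum_{i=1}^M\bz_{t,i}\|}{64\sqrt M}.
\]
By Lemma \ref{lem-young} ii), the hypotheses of Lemma \ref{lem-landscape} hold except with probability $CTe^{-cd}$. The two exceptional probabilities sum to at most $1/4$.

Outside these exceptions, averaging the records gives $f=\alpha(\Phi+\Xi)$, with $\Phi$ as in \eqref{Phi} and
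\[
\Xi:=\sum_{\text{decoy nodes}}\Big(\frac{\gamma-\gamma'}{M}V_{t,\ba}+\frac1{\sqrt M}H_{t,\ba}[\bx,\by]\Big).
\]
At most two terms are active at any point, and $|\gamma-\gamma'|\le1/T$. Hence $\|\nabla\Xi\|\le C/\sqrt M\le1/32$. By Markov's inequality, $\|\nabla f(\widehat\bw)\|\le\alpha/32$ with probability at least $3/4$. Lemma \ref{lem-landscape} finishes the proof.
\end{proof}

\subsection{An unrelated tail cannot be detected}
Fix $t\in[T-1]$, and let
\[
\G_t:=\big(X_0,\dots,X_{t-2};\ \ba_0,\dots,\ba_{t-1};\ (\bz_{j,i})_{j<t,\,i\in[M]}\big).
\]
In this subsection and the next, we condition on $\G_t$ and abbreviate $\bx_i:=\bx_{t-1,i}$ and $X:=X_{t-1}$. The vectors $\bx_0,\dots,\bx_M$ remain independent and uniform on $\Ball$. The path data of group $i$ before level $t$ are determined by $\bx_i$.

Let $P$ denote the actual experiment. In a second experiment $Q$, we draw the same path, but in the records of each group we replace the true tail from level $t$ by one more independent decoy from level $t$. We call this decoy the \emph{substitute}. Under $Q$, the records depend on the path only through $X$.

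Let $Q_X$ be the law of $\tau$ under $Q$ given $X$. Let $Q_X^{i,\omega}$ be this law when the substitute of group $i$ is set to the tail $\omega$ with weights $(1,0)$.

\begin{lemma}\label{lem-invisible}
For every $X$ and every $i\in[M]$,
\[
\int\TV(Q_X^{i,\omega},Q_X)\,\Omega_t(d\omega)\le CT\sqrt{\I(N)/Z}\le e^{-d/50}.
\]
\end{lemma}
\begin{proof}
Under $Q$, group $i$ has $Z$ independent decoys $(\omega^k,j^k,b^k)$ from level $t$. Let $k=1$ be the substitute. By convexity of $\TV$, we may fix all other decoys of all groups. The records are symmetric in the $Z$ triples. Put $Y:=(\omega^k,j^k)_{k\in[Z]}$. Mutual information is superadditive over independent inputs, so symmetry gives
\begin{equation}\label{direct-sum}
I(b^1;\tau\mid Y)\le\I(N)/Z,\qquad I(\omega^1;\tau)\le\I(N)/Z.
\end{equation}

Let $Y'$ be $Y$ without $j^1$. Let $\Pi_{\gamma,\gamma'}$ be the law of $\tau$ given $Y'$ when the substitute has weights $(\gamma,\gamma')$. If a fair bit selects one of two laws $\Pi,\Pi'$ with average $\bar\Pi$, its information is at least $d_H^2(\Pi,\bar\Pi)+d_H^2(\Pi',\bar\Pi)\ge d_H^2(\Pi,\Pi')/2$. The first bound in \eqref{direct-sum} and the Cauchy--Schwarz inequality thus give
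\[
\E S\le2T\sqrt{2\I(N)/Z},\qquad\text{where } S:=\sum_{j=0}^{2T-1}d_H(\Pi_{\bc_j},\Pi_{\bc_{j+1}}).
\]

Given $Y'$, each of the independent bits $b^2,\dots,b^Z$ affects only one team. By \eqref{factor}, $\Pi_{\gamma,\gamma'}$ therefore has a density of the form $\zeta_\gamma(\tau)\zeta'_{\gamma'}(\tau)$. Since $\sqrt{\zeta_0'\zeta_1'}\le(\zeta_0'+\zeta_1')/2$,
\[
1-d_H^2(\Pi_{0,0},\Pi_{1,1})\le\frac12\int\sqrt{\zeta_0\zeta_1}\,(\zeta_0'+\zeta_1')\,d\mu\le1-\frac12d_H^2(\Pi_{0,0},\Pi_{1,0}).
\]
Hence $d_H(\Pi_{0,0},\Pi_{1,0})\le\sqrt2S$, and $\TV(\Pi_{1,0},\Pi_{\bc_j})\le4S$ for every $j$.

Now average over everything except $\omega^1$. The law $Q_X^{i,\omega^1}$ is within expected total variation $4\E S$ of the law of $\tau$ given $\omega^1$. By the second bound in \eqref{direct-sum} and Pinsker's inequality, the latter is within expected total variation $\sqrt{\I(N)/Z}$ of $Q_X$. This proves the first inequality. The second follows from $Z\ge e^{d/20}$.
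\end{proof}

\subsection{The cost of one level}
\begin{lemma}\label{lem-level}
Let $\rho:=1/1200$. If the protocol is successful with probability at least $1/2$, then in the actual experiment
\[
I(X_{t-1};\tau\mid\G_t)\ge\rho^2dM/8\qquad\text{for all }t\in[T-1].
\]
\end{lemma}
\begin{proof}
We keep $\G_t$ fixed until the last step. The idea is to stop the protocol while most of the $\bx_i$ are still nearly unknown. Until then, the true tail is almost as hard to detect as an unrelated one.

\underline{Step 1: a stopping rule.} Under $Q$, the groups have independent data. Multiply the factors in \eqref{factor} over the clients of group $i$, average over the decoys of this group, and call the result $q_i(\tau,\bx_i)$. Define $p_i(\tau,\bx_i,\omega)$ in the same way, with the substitute set to $\omega$ with weights $(1,0)$. Factors of clients outside the groups are absorbed into $\mu$.

Given any prefix of the transcript, $\bx_1,\dots,\bx_M$ are independent under $Q$. Their densities relative to the uniform law on $\Ball$ are $\nu_i\propto q_i$; we set $\nu_i\equiv1$ if normalization is impossible. Call group $i$ \emph{exposed} if $\nu_i(\bx_i)>e^{\rho d}$, and let $\pi_i$ be the probability of this event under $\nu_i$. The numbers $\pi_i$ are functions of the prefix and start at zero. Each message changes at most one of them.

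Stop as soon as $\sum_i\pi_i\ge\rho M$, or at the end of the protocol if this never happens. Let $\widehat\tau$ be the stopped transcript, and let $\mathcal A$ be the event that the threshold is reached. From now on, $\nu_i$ and $\pi_i$ refer to $\widehat\tau$. Always $\sum_i\pi_i\le\rho M+1\le2\rho M$.

Call group $i$ \emph{free} if it is not exposed and $\pi_i\le1/2$. Under $Q$ given $\widehat\tau$, the groups fail to be free independently, with probabilities at most $2\pi_i$. Define
\[
\mathcal E:=\Big\{\text{at most $5\rho M$ groups are not free, and }\Big\|\sum_{i=0}^M\bx_i\Big\|^2\le(1+\rho)M\Big\}.
\]
Chebyshev's inequality and Lemma \ref{lem-young} ii) give
\begin{equation}\label{event}
Q(\mathcal E^c)\le\frac4{\rho M}+2e^{-cd}.
\end{equation}

\underline{Step 2: the stopped experiments are close.} Let $\delta$ be the total variation distance between the joint laws of all path variables and $\widehat\tau$ under $P$ and $Q$. Let $\omega_i$ be the true tail of group $i$ from level $t$, and put $\Lambda_i(\omega):=p_i(\widehat\tau,\bx_i,\omega)/q_i(\widehat\tau,\bx_i)$. Given the path, the groups are independent in both experiments. Hence
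\begin{equation}\label{tv}
\delta=\E_Q\Big(1-\prod_{i=1}^M\Lambda_i(\omega_i)\Big)_+\le Q(\mathcal E^c)+\sum_{i=1}^M\E_Q\big[1_{\mathcal E}(1-\Lambda_i(\omega_i))_+\big].
\end{equation}

Fix $i$. Under $Q$, the law of $\omega_i$ given $(\widehat\tau,\bx_0,\dots,\bx_M)$ depends only on $\ba_t$. Call it $\Omega(\cdot\mid\ba_t)$. The $i$th summand in \eqref{tv} equals $\E_Q[1_{\mathcal E}g(\ba_t)]$, where
\[
g(\ba):=\int(1-\Lambda_i(\omega))_+\,\Omega(d\omega\mid\ba)\in[0,1].
\]
The function $g$ is determined by $(\widehat\tau,\bx_i)$ alone.

The laws $\int\Omega(\cdot\mid\ba)\sigma(d\ba)$ and $\Omega_t$ differ only in the first vector $\by$ of the tail, which is independent of the other entries under both. Under $\Omega_t$ it is uniform on $\Ball/64$. Under the other law it is uniform on a sub-ball of relative volume $(1-\beta)^d\ge e^{-d/100}$.

Moreover, for fixed $\omega$, the quantity $\E_Q[(1-\Lambda_i(\omega))_+\mid X]$ is the total variation distance between the stopped versions of $Q_X^{i,\omega}$ and $Q_X$. Stopping cannot increase this distance. Lemma \ref{lem-invisible} therefore shows that $\bar g:=\int g\,d\sigma$ satisfies
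\begin{equation}\label{gbar}
\E_Q\bar g\le e^{d/100}e^{-d/50}=e^{-12\rho d}.
\end{equation}

Now condition on $\widehat\tau$, on the set of free groups, on $\bx_0$ and $\bx_i$, and on the vectors of all groups that are not free. This fixes $g$. If the first requirement of $\mathcal E$ holds, then $k\ge(1-6\rho)M$ vectors remain. They are independent, with densities at most $2e^{\rho d}/\mathrm{vol}(\Ball)$. As a function of their sum, $1_{\mathcal E}g(\ba_t)$ is a translate of
\[
\bv\mapsto g(\bv/\|\bv\|)\,1\{\|\bv\|^2\le(1+\rho)M\},
\]
whose integral is $\mathrm{vol}(\Ball)((1+\rho)M)^{d/2}\bar g$. By Lemma \ref{lem-young} i), its conditional expectation is at most
\[
e^{r^2d/2}\Big(2e^{\rho d}\Big(\frac{1+\rho}{1-6\rho}\Big)^{d/2}\bar g\Big)^r\le e^{r^2d/2}\big(e^{6\rho d}\bar g\big)^r.
\]
Take $r=6\rho$. Jensen's inequality and \eqref{gbar} give $\E_Q[1_{\mathcal E}g(\ba_t)]\le e^{-18\rho^2d}$. With \eqref{event} and \eqref{tv}, this yields
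\[
\delta\le\frac4{\rho M}+2e^{-cd}+Me^{-18\rho^2d}\le\frac\rho{16}.
\]

\underline{Step 3: many groups are exposed.} Let $p$ be the probability of success given $\G_t$. Since $t<T$, the transcript is independent of the uniform point $\ba_T$ under $Q$. By the cap bound, success has $Q$-probability at most $e^{-d/8}$. Outside $\mathcal A$ we have $\widehat\tau=\tau$, so the event ``$\mathcal A$ or success'' is determined by $\widehat\tau$ and the path. Hence $p\le Q(\mathcal A)+e^{-d/8}+\delta$.

The expected number of exposed groups under $Q$ is $\E_Q\sum_i\pi_i\ge\rho MQ(\mathcal A)$. It follows that
\[
\sum_{i=1}^MP(i\text{ is exposed})\ge\rho M(p-e^{-d/8}-\delta)-M\delta\ge\rho M(p-1/4).
\]
If $\bx_i$ were independent of $\widehat\tau$, Markov's inequality would bound the probability of exposure by $e^{-\rho d}$. Data processing for this event therefore gives
\[
I_P(\bx_i;\widehat\tau)\ge\rho d\,P(i\text{ is exposed})-\log2.
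\]
As the $\bx_i$ are independent,
\[
I_P(X;\tau)\ge\sum_{i=1}^MI_P(\bx_i;\widehat\tau)\ge\rho^2dM(p-1/4)-M\log2.
\]
Averaging over $\G_t$ and using $\E p\ge1/2$ proves the lemma.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem \ref{the-info}]
Take $c_1\le c_0/128$, so that Lemmas \ref{lem-success} and \ref{lem-level} apply. Let $\mathcal W$ consist of all $\ba_t$, all $\bz_{t,i}$, and all decoys with their weights. Given $\mathcal W$, the well lists are fixed, so only the first $N_0$ records of a client can be random. With $\mathcal W_t:=(\mathcal W,X_0,\dots,X_{t-2})$, the chain rule gives
\[
\I(N_0)\ge I(X_0,\dots,X_{T-2};\tau\mid\mathcal W)=\sum_{t=1}^{T-1}I(X_{t-1};\tau\mid\mathcal W_t).
\]
Apart from $\ba_t$, the entries of $\mathcal W_t$ are jointly independent of $(X_{t-1},\ba_t)$. Thus
\[
I(X_{t-1};\mathcal W_t)=I(X_{t-1};\ba_t)\le I\Big(X_{t-1};\sum_{i=0}^M\bx_{t-1,i}\Big)\le d\log(M+1).
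\]
The last bound holds because the sum lies in $(M+1)\Ball$ and, given $X_{t-1}$, is uniform on a translate of $\Ball$. Since $\G_t$ is a function of $\mathcal W_t$,
\begin{align*}
I(X_{t-1};\tau\mid\mathcal W_t)&=I(X_{t-1};\tau,\mathcal W_t)-I(X_{t-1};\mathcal W_t)\\
&\ge I(X_{t-1};\tau\mid\G_t)-d\log(M+1)\ge\rho^2dM/16.
\end{align*}
Summing over $t$ gives $\I(N_0)\ge c_1nMT$ for a small enough $c_1$.
\end{proof}

\section{Proofs of Theorem \ref{the-lower} and Corollary \ref{cor-bits}}
\begin{proof}[Proof of Theorem \ref{the-lower}]
Let $\D,\D'$ differ only in the first $k$ records of each client. Let $\D^{(i)}$ be $\D$ with $\D_i$ replaced by $\D_i'$. By \eqref{factor},
\[
\KL(P_\D\|P_{\D'})=\sum_{i=1}^m\E_{P_\D}\log\frac{\mathsf p_i(\tau,\D_i)}{\mathsf p_i(\tau,\D_i')}=\sum_{i=1}^m\KL(P_\D\|P_{\D^{(i)}}).
\]
By convexity, mutual information is at most the supremum of these divergences. The facts listed in Section \ref{sec-priv} then give
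\begin{equation}\label{capacity}
\I(k)\le m\min\{k\varepsilon,(k\varepsilon)^2\}\ \text{ under $\varepsilon$-DP},\qquad
\I(k)\le m(k\varepsilon)^2\ \text{ under $\varepsilon$-CDP}.
\end{equation}

Let $\alpha_*$ be the minimum in i) or ii), and take $T:=\lceil C_2/\alpha_*\rceil$ for a large constant $C_2$. We have $1/\alpha_*\le mN$ and $\I(N)\le mN^2$. The size conditions of Theorem \ref{the-info} therefore hold when $C$ is large in terms of $C_2$. Take the loss from that theorem, and suppose that the error is at most $c_1/T$. Then $\I(N_0)\ge c_1nMT$.

\underline{Case $M=T^2$.} Here $N_0=N$. So \eqref{capacity} gives $(T\alpha_1)^3\le1/c_1$ in i), and $(T\alpha_3)^3\le1/c_1$ in ii).

\underline{Case $M=\lfloor m/2\rfloor$.} Here $M\ge m/3$ and $N_0\varepsilon\le1+B\sqrt m/T$. In i) and ii) respectively, \eqref{capacity} gives
\[
\frac{c_1nT}{3}\le1+\frac{B\sqrt m}{T},\qquad \frac{c_1nT}{3}\le2+\frac{2mB^2}{T^2}.
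\]
Since $c_1nT\ge12$, these imply $(T\alpha_2)^2\le6/c_1$ and $(T\alpha_3)^3\le12/c_1$.

Each conclusion contradicts $T\alpha_*\ge C_2$ for large $C_2$. Hence the error exceeds $c_1/T\ge c\alpha_*$. The statement for $\Res$ follows from Theorem \ref{the-exact}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-bits}]
Suppose that the clients upload at most $b$ bits. A server message carries no information about $\D$ given the earlier messages, so $\I(N_0)\le\I(N)\le b$. Take $T:=\lfloor c_1/\alpha\rfloor$ and the loss from Theorem \ref{the-info}. If $b\le e^{c_1n}$, that theorem gives $b\ge c_1nMT$. Otherwise the same bound follows from $n\ge C\log(m/\alpha)$. Finally, $MT\ge c\min\{m,\alpha^{-2}\}/\alpha$.
\end{proof}

\end{document}
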